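\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\La}{\Lambda}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sP}{\mathsf{P}}

\title{Private Optimization of Arbitrary Convex Losses\\ in Polynomial Time with Nearly Linear Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

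\begin{document}
\maketitle

\begin{abstract}
We study differentially private (DP) convex optimization with no assumption on the gradients. We give a polynomial-time $(\eps,\delta)$-DP algorithm which takes arbitrary nonnegative convex losses on $\R^d$, accessed through value and subgradient oracles, and a threshold $s$. It returns a point at which all but $\tilde O(d/\eps+\OPT/s)$ of the losses are at most $s$, where $\OPT$ is the minimum total loss. The range of the losses enters only through logarithms, and the term $d/\eps$ is optimal. As a consequence, for stochastic convex optimization with heavy-tailed data we obtain excess risk $\tilde O(\sqrt{d/(\eps n)})$ when loss differences have bounded variance, and $\tilde O(d/(\eps n))$ under a Bernstein condition. Up to logarithms, these guarantees are affine invariant.
\end{abstract}

\section{Introduction}

In stochastic convex optimization (SCO) we receive samples $x_1,\dots,x_n$ from an unknown distribution $\cD$, and look for $w\in\R^d$ whose population risk $L_\cD(w)=\E_{x\sim\cD}[\ell(w,x)]$ is nearly minimal. Under differential privacy~\cite{DMNS06}, the optimal rates for Lipschitz losses are known~\cite{BST14,BFTT19,FKT20}. Many losses have no useful Lipschitz constant, so Wang, Xiao, Devadas, and Xu~\cite{WXDX20} and Kamath, Liu, and Zhang~\cite{KLZ22} replaced it by a moment bound on the gradients. Sharper rates under several such bounds have followed~\cite{LR23,ALT24,ZWL24,Low26}.

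All of these results measure gradients in a norm that is fixed in advance. Their error scales with the size of the gradients times the diameter of the domain. An ill-conditioned linear change of variables can make this product enormous without changing the statistical problem. The underlying question therefore remains: \emph{does efficient private convex optimization need an assumption on the gradients at all?}

With unlimited computation it does not. One can truncate each loss and run the exponential mechanism~\cite{MT07} on a fine net, which in effect sacrifices $\tilde O(d/\eps)$ records. But truncation destroys convexity. Efficient algorithms without polynomial dependence on conditioning have been designed for particular problems, such as mean estimation~\cite{BHS23}, least squares with Gaussian covariates~\cite{ABMT25}, and linear programming. For the last of these, introduced in~\cite{HRRU14}, the number of violated constraints was reduced from $\tilde O(d^5/\eps)$~\cite{KMM25} to $\tilde O(d^2/\eps)$~\cite{ENNV25} and then $\tilde O(d^{3/2}/\eps)$~\cite{CZ26}, for programs with a margin or an additive slack. Chu and Zhang~\cite{CZ26} also allow a public cone constraint, and name the gap between $d^{3/2}$ and $d$ as their main open question.

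\subsection{Results}

We show that no assumption on the gradients is needed, and that a nearly linear dependence on $d$ is achievable in polynomial time for all convex losses.

\begin{theorem}[Informal, see Theorem~\ref{thm:main}]\label{thm:inf1}
Let $\ell_1,\dots,\ell_n:\R^d\to[0,\infty)$ be convex functions that are at most $U$ on a known ball, and let $\OPT$ be the minimum of $\sum_i\ell_i$ on that ball. For any $s\in(0,U]$, a polynomial-time $(\eps,\delta)$-DP algorithm outputs $w^{priv}$ such that, with high probability,
\[
\#\{i:\ell_i(w^{priv})>s\}\le \Big(\frac d\eps+\frac{\OPT}{s}\Big)\cdot\operatorname{polylog}\frac{ndU}{s\eps\delta}.
\]
\end{theorem}

Each record is an entire convex function. It may encode a semidefinite constraint, a polytope with exponentially many facets, or the total loss of one user. Taking $\OPT=0$, any feasible convex program can be solved privately, up to slack $s$, while violating $\tilde O(d/\eps)$ constraints. This includes the cone programs of~\cite{CZ26} (Remark~\ref{rem:cone}).

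For heavy-tailed SCO, let $w^*$ minimize $L_\cD$, and measure the noise on each level set by
\[
\phi(u)=\sup\Big\{\sqrt{\operatorname{Var}_{x\sim \cD}[\ell(w,x)-\ell(w^*,x)]}\;:\;L_\cD(w)-L_\cD(w^*)\le u\Big\}.
\]
This function refers to no norm and no gradient.

\begin{theorem}[Informal, see Theorem~\ref{thm:sco}]\label{thm:inf2}
Given $n\ge\tilde\Omega(d/\eps)$ samples, a polynomial-time $(\eps,\delta)$-DP algorithm has excess risk at most $2\alpha$ whenever $\phi(u)\cdot\tilde O(\sqrt{d/(\eps n)})\le u$ for all $u\ge\alpha$. The algorithm does not need to know $\phi$.
\end{theorem}

If $\phi\le1$, the excess risk is $\tilde O(\sqrt{d/(\eps n)})$. If $\phi(u)^2\le u$, it is $\tilde O(d/(\eps n))$. For constant $\eps$ these are the non-private rates up to logarithms, however ill-conditioned or non-smooth the loss is. Standard arguments show that the term $d/\eps$ in Theorem~\ref{thm:inf1} and the rate $\sqrt{d/(\eps n)}$ are optimal (Theorem~\ref{thm:lb}).

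The powers of the logarithm and the degree of the running time are large, and we have not optimized them. Theorem~\ref{thm:inf2} uses only variances. When a well-conditioned Euclidean geometry or higher moments are available, the rates of~\cite{KLZ22,ALT24} can be better.

\subsection{Techniques}

An affine-invariant algorithm must learn a preconditioner from the data. Publishing one with Gaussian noise costs about $d^{3/2}$ records. As in covariance-aware mean estimation~\cite{BHS23}, we keep it secret and publish only a few Gaussian vectors shaped by it. Each vector costs privacy, so we must finish in polylogarithmically many rounds. There are three ingredients.

\paragraph{Surrogates.} Each record replaces its loss by a radial transform about the current public point, in the sense of Renegar~\cite{Ren16}. The surrogate does not depend on the preconditioner, yet a few public samples certify that it is Lipschitz in the secret norm.

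\paragraph{A descent whose gradients form a martingale.} If two neighbouring datasets have preconditioners that differ by $Q$, a step along a gradient $\theta$ differs by about $Q\theta$. In iterative localization~\cite{FKT20}, the response of the minimizer to the noise can have a systematic component that is $\sqrt d$ times the noise level. This component may be aligned with $Q$. We remove it by descending along a hierarchy of functions, obtained by alternating Gaussian smoothing with Moreau envelopes. Each step then anticipates all later noise, and the gradients form a martingale. They are small in every fixed direction.

\paragraph{A stable update of the preconditioner.} We shrink the preconditioner according to the Hessian $B$ of a smoothed Moreau envelope. Monotonicity of subgradients and the Gaussian Poincar\'e inequality show that this update is almost nonexpansive, so differences between neighbouring runs do not compound. For accuracy, we split a Gaussian $z$ into a proximal point and a subgradient. Up to logarithms and a small error, the first dominates $(I-B)z$ and the second dominates $Bz$. The first fact keeps the noise inside the level sets of the losses. The second keeps the Gaussian width of the objective's level set at $\tilde O(d)$. Together they play the role of an $MM^*$ estimate for non-symmetric convex bodies. Such an estimate was proved by Bizeul and Klartag~\cite{BK25} using stochastic localization, and our comparison with a Gaussian is inspired by their approach. We do not use their theorem.

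\section{Preliminaries}

\subsection{Privacy Preliminaries}

\begin{definition}[\cite{DMNS06}]
An algorithm $\mathcal A$ is $(\eps,\delta)$-DP if $\Pr[\mathcal A(X)\in E]\le e^\eps\Pr[\mathcal A(X')\in E]+\delta$ for every event $E$ and all datasets $X,X'$ that differ in one record.
\end{definition}

We take $\eps,\delta\in(0,1]$ throughout.

\subsection{Optimization Preliminaries}

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ for the Frobenius norm. The letter $z$, with or without subscripts, denotes a standard Gaussian vector. For a convex Lipschitz function $f$, define
\[
\sM_\lambda f(y)=\min_u\Big\{f(u)+\frac{\|u-y\|^2}{2\lambda}\Big\},\qquad \sP_\tau f(y)=\E f(y+\tau z).
\]
Both operations preserve convexity and the Lipschitz constant, and $\sP_\tau$ preserves the Lipschitz constant of the gradient. The map $\nabla\sM_\lambda f$ is $(1/\lambda)$-Lipschitz, and
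\begin{equation}\label{eq:prox}
\nabla\sM_\lambda f(y)\in\partial f\big(y-\lambda\nabla\sM_\lambda f(y)\big).
\end{equation}
A \emph{gauge} is a convex, positively homogeneous function $h:\R^d\to[0,\infty)$. It need not be even. We write $\bar h=\E h(z)$. For an invertible matrix $S$, working \emph{in $S$-coordinates} means representing a point $w$ by $S^{-1}w$ and a gradient $g$ by $S^\top g$.

\subsection{Problem Setup}

The dataset consists of convex functions $\ell_1,\dots,\ell_n:\R^d\to[0,\infty)$, each with a value and subgradient oracle. Running time counts oracle calls, real arithmetic operations, and random samples. The parameters $R>0$ and $U\ge s>0$ are public. Privacy must hold for all datasets. For accuracy we assume the following.

\begin{assumption}\label{ass:main}
We have $\ell_i(w)\le U$ whenever $\|w\|\le R$. We write $\OPT=\min_{\|w\|\le R}\sum_i\ell_i(w)$.
\end{assumption}

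For a sufficiently large universal constant $C_0$, set
\[
\La=\Big\lceil C_0\ln\frac{4ndU}{s\eps\delta}\Big\rceil,\quad a=\La^{-1},\quad \sigma=\La^{-2},\quad \nu=\La^{-6},\quad \eta=\eps\La^{-18},\quad \kappa=\eta\La^5 .
\]
The constants $c,C$ and those hidden by $\lesssim$ and $O(\cdot)$ are universal and do not depend on $C_0$. An event holds \emph{with overwhelming probability} (w.o.p.) if it fails with probability at most $e^{-c\La}$. Any $O(n\La^3)$ such events hold together with probability at least $1-\delta$.

\section{A Framework for Arbitrary Convex Losses}

Our algorithm maintains a public center $w$, a public level $\tau>0$, and a secret invertible matrix $S$. Fix one loss $\ell$ with $\ell(w)<\tau$. Let $p$ range over the affine functions with $p\le\ell$, and define
\[
\psi(u)=\sup_p\frac{p(u)}{\tau-p(w)},\qquad N(\xi)=\sup_p\frac{\ip{\nabla p}{\xi}}{\tau-p(w)} .
\]
We call $\psi$ the \emph{surrogate} of $\ell$ at $(w,\tau)$. Both functions are convex, and they are nonnegative because $p=0$ is allowed. We have $N(\xi)\le1$ if and only if $\ell(w+\xi)\le\tau$, so $N$ is the gauge of a level set. Also,
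\begin{equation}\label{eq:psi}
\psi(u+\xi)\le\psi(u)+N(\xi),\qquad \psi(u)\le\frac{\ell(u)}{\tau-\ell(w)} .
\end{equation}
We measure how well the state fits $\ell$ by the potential
\[
A(w,\tau,S)=\max\Big\{\frac{\tau}{\tau-\ell(w)},\ 1+\E\big(N(\sigma Sz)-1\big)_+\Big\},
\]
which is set to $\infty$ if $\ell(w)\ge\tau$. A \emph{probe} is a point $w+\La^{-3}Sz$. Given $\La$ independent probes, we say that $\ell$ \emph{passes} if $\ell(w)\le3\tau/4$ and $\ell\le\tau$ at every probe. The next two lemmas are proved in Appendix~\ref{app:frame}.

\begin{lemma}[Probing]\label{lem:probe}
W.o.p., if $\ell$ passes then $\psi$ is $\La^3$-Lipschitz in $S$-coordinates. If $A(w,\tau,S)\le4$, then $\ell$ passes w.o.p.
\end{lemma}

\begin{lemma}[Mixing]\label{lem:mix}
Let $y$ be a point and $S^\circ$ a matrix such that $q:=\E\psi(y+\sigma S^\circ z)\le1/(4a)$. Then
\[
A\big((1-a)w+ay,\ (1-a)\tau,\ (1-a)S+aS^\circ\big)\le e^{2aq}A(w,\tau,S).
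\]
\end{lemma}

Thus we can lower the level by a factor $1-a$ whenever we find a Gaussian on which most surrogates are small.

\section{Descent Oracle}

The oracle receives a convex Lipschitz function $V$, a matrix $S$, and a point $w$. It works in $S$-coordinates. Let $\lambda_k=\La^k$, and let $r$ be the least integer with $\lambda_r\ge\La^{12}(n+d)$, so that $r\le\La$. Define
\[
G_0=\sP_1\sM_1V,\qquad G_k=\sM_{\lambda_k}\sP_{\nu\lambda_{k-1}}G_{k-1}\quad(1\le k\le r).
\]
For the points $y_k$ of Algorithm~\ref{alg:oracle}, put $\theta_k=\nabla G_k(y_k)$ and $B=\nabla^2G_0(y_0)$. Then $0\preceq B\preceq I$. The algorithm uses Monte Carlo estimates $\tilde\theta_k$ and $\tilde B$, where $\tilde B$ is always symmetric with $0\preceq\tilde B\preceq I$. We call them \emph{accurate} if $\|\tilde\theta_k-\theta_k\|\le\eta$ and $\|\tilde B-B\|_F\le\eta$. To \emph{release} a value means that the privacy analysis treats it as public. Points are released in the original coordinates.

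\begin{algorithm}[ht]
\caption{$\textsc{Descend}(V,S,w)$, written in $S$-coordinates}\label{alg:oracle}
\begin{algorithmic}[1]
\State $y_r=w$
\State Release $\min\{\|\tilde\theta_r\|,1\}+\mathcal N(0,\nu^2)$, and \textbf{abort} if it exceeds $\La^{-5}$
\For{$k=r,\dots,1$}
\State Release $y_{k-1}=y_k-\lambda_k\tilde\theta_k+\nu\lambda_{k-1}z_k$
\EndFor
\State \textbf{Output:} $y_0$, and the secret matrix $S(I-a\tilde B)$
\end{algorithmic}
\end{algorithm}

Although the $G_k$ are defined by deeply nested expectations and minimizations, their gradients can be estimated efficiently. We apply the multilevel estimator of~\cite{BG15,ACJJS21} recursively (Appendix~\ref{app:compute}).

\begin{lemma}[Computation]\label{lem:compute}
Suppose $V$ is $2(n+d)$-Lipschitz. Suppose also that, given $u$ and $\xi>0$, an oracle returns an affine minorant of $V$ whose value at $u$ is at least $V(u)-\xi$. Then estimates that are accurate w.o.p.\ can be computed in time $\operatorname{poly}(n,d,\La,1/\eps)$, using inverse polynomial $\xi$.
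\end{lemma}

The \emph{exact chain} is Algorithm~\ref{alg:oracle} with exact gradients and without line 2. In it, \eqref{eq:prox} gives $\theta_k=\E[\theta_{k-1}\mid y_k]$. Moreover, $\theta_{k-1}$ is a $\nu$-Lipschitz function of $z_k$, because $\nabla G_{k-1}$ is $(1/\lambda_{k-1})$-Lipschitz. So $\theta_r,\dots,\theta_0$ is a martingale whose increments have covariance at most $\nu^2I$. We extend it by one step. For a fresh $z_0$, put
\begin{equation}\label{eq:gY}
g=\nabla\sM_1V(y_0+z_0),\qquad Y=y_0+z_0-g .
\end{equation}
Then $g\in\partial V(Y)$. Given $y_0$, we have $\E g=\theta_0$ and $\E[gz_0^\top]=\E\Gamma=B$, where $0\preceq\Gamma\preceq I$ is the Jacobian of $g$ in $z_0$.

\begin{lemma}[Small gradients]\label{lem:small}
Fix a gauge $h$ before the call. W.o.p., if the estimates are accurate and there is no abort, then $h(\theta_k)\le\La^{-4}\bar h$ for all $k$. In the exact chain, $h(\theta_0-\theta_r)\le\La^{-4}\bar h$ w.o.p.
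\end{lemma}

The next lemma compares $g$ with the linear function $Bz$. Write $z_0=\sigma z+\sqrt{1-\sigma^2}\,z'$ with $z,z'$ independent.

\begin{lemma}[Linearization]\label{lem:lin}
Fix $y_0$. Then $\E[g\mid z]=\theta_0+\sigma Bz+\sigma\rho(z)$, where $\E h(\pm\rho(z))\lesssim\La^{-3/2}\bar h$ for every gauge $h$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:small}. Finally, we need stability. For invertible $S,S'$, take the polar decomposition $S^{-1}S'=(I+Q)O$, with $I+Q$ symmetric positive definite and $O$ orthogonal. Define $\omega(S,S')=\|Q\|_F$.

\begin{lemma}[Stability]\label{lem:stab}
Consider calls on $(V,S)$ and $(V',S')$, both with accurate estimates. Suppose $\omega=\omega(S,S')\le a$. Suppose $V=V^\circ+v$ and $V'=V^\circ+v'$, where $V^\circ,v,v'$ are convex and $v,v'$ are $\kappa$-Lipschitz in $S$-coordinates. Put $\mu=\omega+\kappa$. In $S$-coordinates:
\begin{enumerate}
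\item[(a)] If the calls share $y_r$, the means of the values released in line 2 differ by $O(\mu)$.
\item[(b)] If they share $y_k$ with $k\ge1$, and $\|Q\theta_k\|\le\La^{-4}\omega$, the means of $y_{k-1}$ differ by $O(\lambda_k\mu)$.
\item[(c)] If they share $y_0$, and $\|Q\theta_0\|\le\La^{-4}\omega$, the output matrices satisfy
\[
\omega(S_+,S'_+)^2\le\omega^2+Ca(\kappa\mu+a\mu^2).
\]
\end{enumerate}
\end{lemma}

The proof is in Appendix~\ref{app:stab}. It is essential that (c) has no term of order $a\omega^2$. Such a term would make the sensitivity grow polynomially in $U/s$.

\section{Algorithms for Private Convex Optimization}

\subsection{Arbitrary Datasets}

\begin{algorithm}[ht]
\caption{Private optimization of arbitrary convex losses}\label{alg:main}
\begin{algorithmic}[1]
\State $w_0=0$, \ $S_0=(R/\sqrt d)I$, \ $V_{-1}(u)=d\|u\|/R$
\State Let $\tau_t=2U(1-a)^t$, and let $T$ be the least integer with $\tau_T\le s$
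\For{$t=0,\dots,T-1$}
\State Release $\La$ probes $w_t+\La^{-3}S_tz$
\State $V_t=V_{t-1}+\eta\sum_{i\text{ passes}}\psi_{i,t}$, where $\psi_{i,t}$ is the surrogate of $\ell_i$ at $(w_t,\tau_t)$
\State $(y_0,S_{t+1})=\textsc{Descend}(V_t,S_t,w_t)$; on abort, output $0$ and stop
\State $w_{t+1}=(1-a)w_t+ay_0$
\EndFor
\State \textbf{Output:} $w^{priv}=w_T$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:main}
Algorithm~\ref{alg:main} is $(\eps,\delta)$-DP and runs in time $\operatorname{poly}(n,d,\La,1/\eps)$. Under Assumption~\ref{ass:main}, with probability at least $1-\delta$,
\[
\#\{i:\ell_i(w^{priv})>s\}\le40\,\La^{19}\,\frac d\eps+160\,\La^2\,\frac{\OPT}{s}.
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}.

\begin{remark}[Public constraints]\label{rem:cone}
Suppose the $\ell_i$ are $G$-Lipschitz and vanish at a common point of norm at most $R$ in a public closed convex set $\mathcal K$, onto which we can project. Add $\tilde O(d/\eps)$ copies of $G\cdot\operatorname{dist}(\cdot,\mathcal K)$ to the dataset, more than the bound of Theorem~\ref{thm:main}. Then $w^{priv}$ is within $s/G$ of $\mathcal K$. At its projection onto $\mathcal K$, all but $\tilde O(d/\eps)$ losses are at most $2s$. The dependence on $GR/s$ is polylogarithmic.
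\end{remark}

\subsection{SCO with Heavy-Tailed Data}

\begin{assumption}\label{ass:sco}
Each $\ell(\cdot,x):\R^d\to\R$ is convex. The risk $L_\cD$ is finite and has a minimizer $w^*$ with $\|w^*\|\le R$. Finally, $\E\sup_{\|w\|\le R}|\ell(w,x)-\ell(w^*,x)|\le U$.
\end{assumption}

The bound $U$ may be very crude, since it appears only in logarithms.

\begin{theorem}\label{thm:sco}
Fix $s\in(0,U]$, and let $n\ge\La^{23}d/\eps$. There is a polynomial-time $(\eps,\delta)$-DP algorithm with the following guarantee under Assumption~\ref{ass:sco}. If $\alpha\ge s$ satisfies
\[
\La^{16}\sqrt{\frac d{\eps n}}\;\phi(u)\le u\qquad\text{for all }u\ge\alpha,
\]
then $L_\cD(w^{priv})-L_\cD(w^*)\le2\alpha$ with probability at least $0.9$.
\end{theorem}

The algorithm splits the data into $\tilde O(d/\eps)$ groups. It then repeatedly looks for a point that beats the current one on most groups, as in a median-of-means tournament~\cite{LM20}. Each group contributes a general convex constraint even when $\ell$ is simple, so the full generality of Theorem~\ref{thm:main} is needed. The proof is in Appendix~\ref{app:sco}.

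\section{Lower Bounds}

The following bounds use the standard coordinate-wise argument of~\cite{ASZ21}; a sharper form of the first appears in~\cite{CZ26}. We include a proof in Appendix~\ref{app:lb}.

\begin{theorem}\label{thm:lb}
Let $n\ge d/\eps$ and $\delta\le\eps/10$. For every $(\eps,\delta)$-DP algorithm there are instances of the following kinds, with $R,U\le\operatorname{poly}(n)$.
\begin{enumerate}
\item[(a)] A dataset with $\OPT=0$ on which $\E\,\#\{i:\ell_i(w^{priv})>1/2\}=\Omega(d/\eps)$.
\item[(b)] An SCO instance with $\phi\le2$ on which the expected excess risk is $\Omega(\sqrt{d/(\eps n)})$.
\end{enumerate}
\end{theorem}

\appendix

\section{Useful Inequalities}

We use Gaussian concentration for Lipschitz functions, and the following standard facts. Here $\Phi$ is a Lipschitz vector-valued map with Jacobian $\nabla\Phi$.
\begin{itemize}
\item (Poincar\'e) $\E\|\Phi(z)-\E\Phi\|^2\le\E\|\nabla\Phi(z)\|_F^2$.
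\item (Bessel) $\|\E[\Xi z^\top]\|_F^2\le\E\|\Xi\|^2$ for every random vector $\Xi$.
\item (Maurey--Pisier~\cite{Pis86}) $\E F(\Phi(z)-\E\Phi)\le\E F(\frac\pi2\nabla\Phi(z)z')$ for every convex $F$, where $z'$ is independent of $z$.
\item (Matrix Gaussian series~\cite{Tro15}) $\E\|\sum_jz^{(j)}A_j\|\le(2\ln(2d)\|\sum_jA_j^2\|)^{1/2}$ for symmetric $d\times d$ matrices $A_j$, where $z^{(j)}$ are the coordinates of $z$.
\end{itemize}

\begin{lemma}\label{lem:gauge}
Let $h$ be a gauge.
(a) $h(\xi)\le3\bar h\|\xi\|$ for all $\xi$, so $h$ is $3\bar h$-Lipschitz.
(b) If $M_1M_1^\top\preceq M_2M_2^\top$, then $\E h(M_1z)\le\E h(M_2z)$. In particular, $\E h(Mz)\le\|M\|\bar h$.
(c) If $\Phi$ is $\nu$-Lipschitz, then $h(\Phi(z)-\E\Phi)\lesssim\nu\sqrt\La\,\bar h$ w.o.p.
\end{lemma}
\begin{proof}
(a) Choose $b$ with $\ip b\cdot\le h$ and $\ip b\xi=h(\xi)$. Then $\bar h\ge\E\ip bz_+=\|b\|/\sqrt{2\pi}$.
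(b) $M_2z$ is distributed as $M_1z$ plus an independent centered Gaussian. Apply Jensen's inequality.
(c) By Maurey--Pisier and (b), the mean is at most $2\nu\bar h$. By (a), the function is $3\nu\bar h$-Lipschitz in $z$.
\end{proof}

\begin{lemma}\label{lem:gauss}
Let $Q$ be symmetric and $\|b\|+\|Q\|_F\le\beta\le1/10$. The logarithm of the density ratio of $\mathcal N(0,I)$ to $\mathcal N(b,(I+Q)^2)$, evaluated at $z$, is $O(\La\beta)$ w.o.p.
\end{lemma}
\begin{proof}
It equals $\ln\det(I+Q)+\frac12\|(I+Q)^{-1}(z-b)\|^2-\frac12\|z\|^2$. This is a quadratic polynomial in $z$ with mean $O(\beta^2)$ and standard deviation $O(\beta)$. Such a polynomial has exponential tails at the scale of its standard deviation.
\end{proof}

\section{Omitted Proofs}

\subsection{Proofs of Lemmas~\ref{lem:probe} and~\ref{lem:mix}}\label{app:frame}

\begin{proof}[Proof of Lemma~\ref{lem:probe}]
If $\psi$ is not $\La^3$-Lipschitz in $S$-coordinates, some minorant $p$ has $\|S^\top\nabla p\|>\La^3(\tau-p(w))$. Each probe then has $\ell\ge p>\tau$ with probability at least $\Pr[\mathcal N(0,1)>1]>0.15$. So $\ell$ passes with probability at most $0.85^\La$.

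If $A\le4$, then $\ell(w)\le3\tau/4$ and $\E N(\sigma Sz)\le4$. By Lemma~\ref{lem:gauge}(c), $N(\sigma Sz)\lesssim\sqrt\La$ w.o.p. Hence $N(\La^{-3}Sz)\le1$ at every probe.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mix}]
Denote the new state by $(w^+,\tau^+,S^+)$. Fix a minorant $p$, and put $\gamma=\tau-p(w)$ and $\gamma^+=\tau^+-p(w^+)$. Jensen's inequality gives $\psi(y)\le q$, so
\[
\gamma^+=(1-a)\gamma-a\,p(y)\ge(1-a-aq)\gamma .
\]
Let $K=(1-a)/(1-a-aq)\le e^{2aq}$. Taking the infimum over $p$ shows that $\ell(w^+)<\tau^+$, and that the first term of $A$ grows by a factor at most $K$. Next,
\begin{align*}
p(w^++\sigma S^+z)-\tau^+&=(1-a)\big(p(w+\sigma Sz)-\tau\big)+a\,p(y+\sigma S^\circ z)\\
&\le\gamma\big[(1-a)(N(\sigma Sz)-1)_++a\,\psi(y+\sigma S^\circ z)\big].
\end{align*}
Divide by $\gamma^+$ and take the supremum over $p$. The left side becomes $N^+(\sigma S^+z)-1$, where $N^+$ is the new gauge. The right side is nonnegative, so the second term of the new potential is at most
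\[
1+\frac{(1-a)(A-1)+aq}{1-a-aq}=KA.\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:compute}}\label{app:compute}

A \emph{$(b,H)$-oracle} for an $H$-Lipschitz convex function returns a gradient estimate with bias at most $b$ and second moment at most $H^2$. Querying it at $y+\tau z$ gives a $(b,H)$-oracle for $\sP_\tau f$ from one for $f$.

We now construct an oracle for $\sM_\lambda f$. Let $\theta=\nabla\sM_\lambda f(y)$. Set $\bar\theta_0=0$, and let $\bar\theta_m$ be the average of $\hat g_1,\dots,\hat g_m$, where $\hat g_m$ is the answer at $y-\lambda\bar\theta_{m-1}$. By \eqref{eq:prox} and monotonicity of the gradient,
\begin{equation}\label{eq:mono1}
\ip{\nabla f(y-\lambda\bar\theta_{m-1})-\theta}{\bar\theta_{m-1}-\theta}\le0 .
\end{equation}
So $e_m=m\|\bar\theta_m-\theta\|_{L^2}$ satisfies $e_m^2\le e_{m-1}^2+2be_{m-1}+4H^2\le(e_{m-1}+b)^2+9H^2$. By induction $e_m\le3H\sqrt m+bm$. Therefore $\|\bar\theta_m-\theta\|_{L^2}\le4H/\sqrt m$ for $m\le H^2/b^2$.

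Let $J=\lfloor\log_2(H^2/b^2)\rfloor$. Draw $j\ge1$ with probability $2^{-j}$, and return
\[
\bar\theta_1+\mathbf 1\{j\le J\}\,2^j(\bar\theta_{2^j}-\bar\theta_{2^{j-1}}).
\]
Its mean is $\E\bar\theta_{2^J}$, its second moment is $O((J+1)H^2)$, and it makes at most $J+1$ queries in expectation. If $J<\La$, it is a $(6b,\La H)$-oracle making at most $\La$ expected queries.

Start with $f=V$, $\lambda=1$, $H_0=2(n+d)$ and $b_0=\eta6^{-r-2}$. Use the slopes of minorants with $\xi=b_0^2$ as answers. They have norm at most $H_0$ and satisfy \eqref{eq:mono1} with $\xi$ on the right. This adds $2m\xi\le2H_0^2$ to the recursion, which the bound $9H^2$ absorbs. Apply the construction $r+1$ times. Since $\La^r\le\La^{13}(n+d)$, at each level $J\lesssim\ln(2nd\La/\eps)$, so $J<\La$. We obtain oracles for all $G_k$ with bias at most $\eta/6$, and with polynomial second moment and expected cost. For $B$, use $\hat gz_0^\top$, where $\hat g$ estimates $g$ in \eqref{eq:gY}. By Bessel's inequality its bias in Frobenius norm is at most $\eta/6$.

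An average of polynomially many estimates has error at most $\eta/3$ and finishes in polynomial time with probability at least $0.8$. Compute $\La$ such averages, abandoning slow ones, and select one that is within $2\eta/3$ of a majority. W.o.p.\ it exists and has error at most $\eta$. If there is none, return $0$. Finally, project the estimate of $B$ onto the symmetric matrices between $0$ and $I$. \qed

\subsection{Proofs of Lemmas~\ref{lem:small} and~\ref{lem:lin}}\label{app:small}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
Given $y_k$ and $\tilde\theta_k$, we have $\theta_{k-1}=\Phi(z_k)$ for a $\nu$-Lipschitz map $\Phi$. By Lemma~\ref{lem:gauge}(c), the $r$ centered increments $\Phi(z_k)-\E\Phi$ have total gauge $O(r\nu\sqrt\La\,\bar h)=O(\La^{-4.5}\bar h)$ w.o.p. In the exact chain $\E\Phi=\theta_k$, which proves the second claim.

With accurate estimates, $\|\E\Phi-\theta_k\|\le\lambda_k\eta/\lambda_{k-1}=\La\eta$. W.o.p., the absence of an abort implies $\|\theta_r\|\le2\La^{-5}$. By Lemma~\ref{lem:gauge}(a), these terms add at most $3\bar h(2\La^{-5}+r\La\eta)$. The total is at most $\La^{-4}\bar h$.
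\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lin}]
The map $\rho$ has mean zero and Jacobian $\Gamma_\sigma(z)-B$, where $\Gamma_\sigma(z)=\E[\Gamma\mid z]$. By Maurey--Pisier and Lemma~\ref{lem:gauge}(b),
\[
\E h(\pm\rho)\le\tfrac\pi2\,\bar h\;\E\|\Gamma_\sigma-B\| .
\]
Gaussian integration by parts gives $\partial_j\Gamma_\sigma=\frac{\sigma}{\sqrt{1-\sigma^2}}\E[z'^{(j)}\Gamma\mid z]$. Apply Bessel's inequality to $\Gamma u$ for each unit vector $u$. This gives $\sum_j(\partial_j\Gamma_\sigma)^2\preceq2\sigma^2I$. Since $\E\Gamma_\sigma=B$, Maurey--Pisier for the operator norm and the matrix Gaussian series bound give $\E\|\Gamma_\sigma-B\|\lesssim\sigma\sqrt{\ln(2d)}\le\La^{-3/2}$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stab}}\label{app:stab}

Change coordinates so that $S=I$. Replacing $S'$ by $S'O^\top$ only rotates the coordinates of the second call. So we may assume $S'=I+Q$, and we put $\Sigma=(I+Q)^2$. We express the gradients $\theta'_j,g'$ of the second call in $S$-coordinates. In its own coordinates they are $(I+Q)\theta'_j$ and $(I+Q)g'$.

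\paragraph{Gradients.} Run both exact chains from a common point $y_k$, where $k\ge0$, with the same $z_k,\dots,z_0$. Let $\gamma_0=g$, and let $\gamma_j=\theta_j$ for $1\le j\le k$. Define $\gamma_j'$ likewise, and put $\Delta_j=\gamma'_j-\gamma_j$. Let $\zeta_j=\nu z_{j+1}\mathbf 1\{j<k\}+z_0\mathbf 1\{j=0\}$. Unrolling the chains gives
\[
Y=y_k+\sum_{j=0}^k\lambda_j(\zeta_j-\gamma_j),\qquad Y'=y_k+\sum_{j=0}^k\lambda_j\big((I+Q)\zeta_j-\Sigma\gamma'_j\big).
\]
Hence
\begin{equation}\label{eq:dY}
Y'-Y=\sum_{j=0}^k\lambda_j(u_j-\Sigma\Delta_j),\qquad u_j=Q\zeta_j-(\Sigma-I)\gamma_j .
\end{equation}
Each $\gamma_j$ has mean $\theta_k$ and covariance at most $(1+r\nu^2)I$. Thus $\|u_j\|_{L^2}\lesssim\omega+\|Q\theta_k\|$. Since $g\in\partial V(Y)$ and $g'\in\partial V'(Y')$, monotonicity of $\partial V^\circ$ gives
\begin{equation}\label{eq:mono}
\ip{\Delta_0}{Y'-Y}\ge-2\kappa\|Y'-Y\| .
\end{equation}
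For $j\ge1$ we have $\Delta_j=\E[\Delta_0\mid z_k,\dots,z_{j+1}]$, and $u_j$ is a function of the same variables. Taking expectations in \eqref{eq:mono} therefore yields
\[
\sum_j\lambda_j\,\E\ip{\Delta_j}{\Sigma\Delta_j-u_j}\le2\kappa\sum_j\lambda_j\,\E\|u_j-\Sigma\Delta_j\| .
\]
As $\|\Sigma-I\|\le3a$, Young's inequality gives $\sum_j\lambda_j\|\Delta_j\|_{L^2}^2\lesssim\sum_j\lambda_j(\|u_j\|_{L^2}+\kappa)^2$. Since $\sum_{j\le k}\lambda_j\le2\lambda_k$,
\begin{equation}\label{eq:dk}
\|\Delta_k\|_{L^2}\lesssim\mu+\|Q\theta_k\| .
\end{equation}

\paragraph{Parts (a) and (b).} For $k\ge1$, $\Delta_k$ is deterministic. The two steps differ by $\lambda_k(\Sigma\theta'_k-\theta_k)+O(\lambda_k\eta)$, so \eqref{eq:dk} proves (b). It also shows that $\|(I+Q)\theta'_r\|$ and $\|\theta_r\|$ differ by $O(\mu(1+\|\theta_r\|))$. After truncation at $1$ they differ by $O(\mu)$, which proves (a).

\paragraph{Part (c).} Take $k=0$ and $\Delta=\Delta_0$. Then $\|\Delta\|_{L^2}\lesssim\mu$ and $\|Qg\|_{L^2}\lesssim\omega$. By \eqref{eq:dY}, $Y'-Y$ equals $Qz_0-2Qg-\Delta$ up to an error of $L^2$ norm $O(a\mu)$. Put $\mathcal E=\kappa\mu+a\mu^2$. Then \eqref{eq:mono} gives
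\[
\E\ip\Delta{Qz_0}\ge\E\|\Delta\|^2+2\E\ip\Delta{Qg}-C\mathcal E\ge-\E\|Qg\|^2-C\mathcal E .
\]
The Poincar\'e inequality and $\Gamma^2\preceq\Gamma$ give
\[
\E\|Qg\|^2\le\|Q\theta_0\|^2+\E\tr(Q\Gamma^2Q)\le\La^{-8}\omega^2+\tr(Q^2B).
\]
The Hessian of the second call, in its own coordinates, is $B'=(I+Q)\E[g'z_0^\top]$. So
\[
B'-B=QB+(I+Q)\E[\Delta z_0^\top].
\]
By Bessel's inequality, $\|B'-B\|_F\lesssim\mu$. In the Frobenius inner product with $Q$, the two terms $\tr(Q^2B)$ cancel:
\[
\ip Q{B'-B}\ge\tr(Q^2B)+\E\ip\Delta{Qz_0}-Ca\mu^2\ge-C\mathcal E .
\]
Since $\eta\le\kappa$, both bounds also hold for $\tilde B'-\tilde B$. Now let
\[
P=S_+^{-1}S'_+=(I-a\tilde B)^{-1}(I+Q)(I-a\tilde B').
\]
Up to an error of Frobenius norm $O(a^2\mu)$,
\[
P-I=Q+a(\tilde BQ-Q\tilde B)-a(\tilde B'-\tilde B).
\]
The commutator is antisymmetric, hence orthogonal to $Q$. Therefore $\|P-I\|_F^2\le\omega^2+Ca\mathcal E$. Finally, $\omega(S_+,S'_+)$ is the Frobenius distance from $P$ to the orthogonal group, so it is at most $\|P-I\|_F$. \qed

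\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Note that $T\le\La^2$, so $aT\le\La$. We always have $S_{t+1}S_{t+1}^\top\preceq S_tS_t^\top$. A Lipschitz bound in $S_t$-coordinates therefore persists in all later rounds. By Lemma~\ref{lem:probe}, w.o.p.\ the total contribution of any one record to $V_t$ has Lipschitz constant at most $\eta T\La^3\le\kappa$ in $S_t$-coordinates. Also, $V_{-1}$ is $\sqrt d$-Lipschitz in these coordinates. So Lemma~\ref{lem:compute} applies, and the estimates are accurate w.o.p.

\subsubsection*{Running time}
We must supply the oracle in Lemma~\ref{lem:compute}. For $\lambda\ge0$, the definition of $\psi$ gives
\[
\psi(u)\le\lambda\iff\ell\Big(\frac{u+\lambda w}{1+\lambda}\Big)\le\frac{\lambda\tau}{1+\lambda}.
\]
When this fails, the tangent $p$ of $\ell$ at that point gives a minorant $p/(\tau-p(w))$ of $\psi$ whose value at $u$ exceeds $\lambda$. So bisection on $[0,\,3+\La^3\|S^{-1}(u-w)\|]$ provides the oracle.

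\subsubsection*{Privacy}
Fix neighbouring datasets, and mark quantities of the second with primes. We show that the \emph{transcript} of all released values is private; the output is a function of it. Give the two runs independent Monte Carlo coins. Given these coins, each run's state is a function of the transcript so far, and each release is Gaussian.

Draw the transcript from the first run, and evaluate both states on it. Whether a record passes, and what its surrogate is, depend only on that record and the transcript. So $V_t$ and $V'_t$ differ only in the contribution of one record. Lemma~\ref{lem:probe} applies to both versions of this record, so w.o.p.\ both contributions are $\kappa$-Lipschitz in $S_t$-coordinates.

Let $\omega_t=\omega(S_t,S'_t)$, so that $\omega_0=0$. While $\omega_t\le a$, the function $V'_t$ is $2(n+d)$-Lipschitz in $S'_t$-coordinates, so the second run's estimates are also accurate w.o.p. The matrix $Q$ of round $t$ is fixed before the call to \textsc{Descend}. Apply Lemma~\ref{lem:small} to $h(\theta)=\|Q\theta\|$, for which $\bar h\le\omega_t$. Unless the transcript ends with an abort, w.o.p.\ $\|Q\theta_k\|\le\La^{-4}\omega_t$ for all $k$. Thus Lemma~\ref{lem:stab} applies. For $f_t=(\omega_t^2+\kappa^2)^{1/2}$, part (c) gives
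\[
f_{t+1}\le(1+Ca^2)f_t+Ca\kappa .
\]
Since $a^2T\le1$ and $aT\le\La$, induction gives $f_t\lesssim\kappa\La=\eta\La^6$. In particular $\omega_t\le a$ throughout.

By parts (a) and (b), after normalization each release satisfies Lemma~\ref{lem:gauss} with $\beta\lesssim(\La/\nu)f_t\lesssim\eta\La^{13}$. There are at most $3\La^3$ releases. With probability at least $1-\delta$, the log-likelihood ratio of the transcript, given the coins, is therefore $O(\eta\La^{17})$, which is at most $\eps$. Averaging over the coins proves $(\eps,\delta)$-DP.

\subsubsection*{Accuracy}
Let $w^*$ attain $\OPT$. We may assume $\OPT\le ns$, as otherwise there is nothing to prove. By \eqref{eq:psi}, $\psi_{i,t}\le4\ell_i/\tau_t$ for records that pass. Also $\sum_{t<T}1/\tau_t\le\La/s$. Hence
\[
V_t(w^*)\le D:=d+4\eta\La\,\OPT/s\le n+d .
\]
Define the gauges
\[
h_t(b)=\sup_u\frac{\ip b{u-w^*}}{V_t(u)+D},
\]
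which decrease with $t$, and put $W_t=\E h_{t-1}(S_t^{-\top}z)$. Below we use $O(n\La^3)$ events that hold w.o.p., and we assume that all of them occur. Steps 1--3 show by induction that there is no abort and that
\begin{equation}\label{eq:inv}
W_t\le30\La^3,\qquad\|S_t^{-1}(w_t-w^*)\|\le\La^5D .
\end{equation}
Since $h_{-1}(b)\le R\|b\|/d$, we have $W_0\le1$. Also $\|S_0^{-1}w^*\|\le\sqrt d$.

Fix a round $t$, work in $S_t$-coordinates, and write $V=V_t$ and $h=h_t$. Then $\bar h\le W_t$, so $\La^{-4}\bar h\le1/2$. For any value of $y_0$, define $g,Y$ by \eqref{eq:gY}, and let $\bar Y=\E Y=y_0-\theta_0$. Here expectations are over $z_0$. Since $(g-\theta_0)+(Y-\bar Y)=z_0$, we have $\E\ip{g-\theta_0}{Y-\bar Y}\le d/4$. Together with convexity, this gives
\begin{equation}\label{eq:basic}
V(\bar Y)\le\E V(Y)\le D+\E\ip g{Y-w^*}\le2D+\ip{\theta_0}{\bar Y-w^*}.
\end{equation}

\paragraph{Step 1: no abort.} Consider the exact chain from $w_t$, and let $\lambda=\sum_{k=0}^r\lambda_k$. Then
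\[
\bar Y-(w_t-\lambda\theta_r)=\sum_{k=1}^r\nu\lambda_{k-1}z_k-\sum_{k=0}^r\lambda_k(\theta_k-\theta_r).
\]
The component of this vector along the fixed direction of $\theta_r$ has $L^2$ norm at most $2\lambda\nu\sqrt r$. By Chebyshev's inequality and Lemma~\ref{lem:small}, there is an outcome in which this component is at most $4\lambda\nu\sqrt r$ and $h(\theta_0-\theta_r)\le1/2$. For this outcome, $\ip{\theta_0-\theta_r}{\bar Y-w^*}\le(V(\bar Y)+D)/2$. So \eqref{eq:basic} and $V\ge0$ give
\[
-3D\le\ip{\theta_r}{\bar Y-w^*}\le\|\theta_r\|\big(\La^5D+4\lambda\nu\sqrt r\big)-\lambda\|\theta_r\|^2 .
\]
Since $\lambda\ge\La^{12}D$, it follows that $\|\theta_r\|\lesssim\La^{-5.5}$. The noise in line 2 is $O(\La^{-5.5})$ w.o.p., so the call does not abort.

\paragraph{Step 2: the objective is small.} Now let $y_0$ be the point actually returned. Lemma~\ref{lem:small} gives $h(\pm\theta_0)\le1/2$ and $\|\theta_0\|\le\sqrt d$. Substitute $\ip{\theta_0}{\bar Y-w^*}\le(V(\bar Y)+D)/2$ in \eqref{eq:basic} to get
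\begin{equation}\label{eq:obj}
\E V(Y)\le5D,\qquad\E Z\le5D,\qquad\text{where }Z=D+\ip g{Y-w^*}.
\end{equation}
Since $g\in\partial V(Y)$, we have $Z\ge0$, and $\ip g{u-w^*}\le V(u)+Z$ for every $u$. Therefore $h(g)\le1+Z/D$, and $\E h(g-\theta_0)\le7$.

\paragraph{Step 3: the invariants.} Lemma~\ref{lem:lin}, Jensen's inequality and Lemma~\ref{lem:gauge}(b) give
\[
\E h(\tilde Bz)\le\E h(Bz)+\eta W_t\le7/\sigma+C\La^{-3/2}W_t .
\]
We have $(I-a\tilde B)^{-1}=I+a\tilde B(I-a\tilde B)^{-1}$ and $\tilde B^2(I-a\tilde B)^{-2}\preceq4\tilde B^2$. By Lemma~\ref{lem:gauge}(b),
\[
W_{t+1}=\E h\big((I-a\tilde B)^{-1}z\big)\le W_t+2a\,\E h(\tilde Bz)\le(1+Ca\La^{-3/2})W_t+14a\La^2 .
\]
As $aT\le\La$, iterating this proves the first part of \eqref{eq:inv}.

Lemma~\ref{lem:gauge}(a) and the definition of $h$ give $\|\bar Y-w^*\|\le3\bar h(V(\bar Y)+D)$. Hence $\|y_0-w^*\|\lesssim\La^3D$. Since $\|(I-a\tilde B)^{-1}\|\le1/(1-a)$,
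\[
\|S_{t+1}^{-1}(w_{t+1}-w^*)\|\le\|S_t^{-1}(w_t-w^*)\|+Ca\La^3D .
\]
Summing over rounds proves the second part of \eqref{eq:inv}.

\paragraph{Step 4: most records end below the level.} Let $q_{i,t}=\E\psi_{i,t}(Y)$ if record $i$ passes in round $t$, and let $q_{i,t}=0$ otherwise. By \eqref{eq:obj}, $\sum_iq_{i,t}\le5D/\eta$. Call $i$ \emph{good} if $a\sum_tq_{i,t}\le1/8$. The number of records that are not good is at most
\[
8aT\cdot5D/\eta\le40\La^{19}d/\eps+160\La^2\,\OPT/s .
\]
Fix a good $i$, and let $A_t=A(w_t,\tau_t,S_t)$ be its potential. It suffices to show that $A_t\le4$ for all $t\le T$, since then $\ell_i(w_T)<\tau_T\le s$. Initially $\ell_i(0)\le\tau_0/2$ and $N(\xi)\le\|\xi\|/R$, so $A_0\le2$.

Suppose the claim holds up to round $t$. Then $i$ passes, by Lemma~\ref{lem:probe}. In $S_t$-coordinates its gauge has $\bar N\le4/\sigma$, so Lemma~\ref{lem:small} gives $N(\theta_0)\le4\La^{-2}$. By Lemma~\ref{lem:lin} and \eqref{eq:gY},
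\[
y_0+\sigma(I-\tilde B)z=\E[Y\mid z]+\theta_0+\sigma\rho(z)+\sigma(B-\tilde B)z .
\]
Apply \eqref{eq:psi}, Jensen's inequality, and Lemmas~\ref{lem:lin} and~\ref{lem:gauge}(b). This gives
\[
\E\,\psi_{i,t}\big(y_0+\sigma(I-\tilde B)z\big)\le q_{i,t}+C\La^{-3/2}.
\]
Since $S_{t+1}=(1-a)S_t+aS_t(I-\tilde B)$, Lemma~\ref{lem:mix} applies with $S^\circ=S_t(I-\tilde B)$. Multiplying over the rounds so far,
\[
A_{t+1}\le2\exp\Big(2a\sum_{t'\le t}q_{i,t'}+C\La^{-1/2}\Big)\le2e^{1/2}<4 .
\]
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:sco}}\label{app:sco}

Write $\Delta(w)=L_\cD(w)-L_\cD(w^*)$. Let $J=\lceil8+\log_{4/3}(U/s)\rceil\le\La$ and $m=\lceil\La^{21}d/\eps\rceil$. Form $2mJ$ disjoint groups of $\lfloor n/(2mJ)\rfloor\ge1$ samples, and let $L_b$ be the average loss of group $b$. If $v\ge\alpha$ and $\Delta(w),\Delta(w')\le3v$, the hypothesis on $\phi$ gives
\begin{equation}\label{eq:sd}
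\sqrt{\operatorname{Var}[L_b(w)-L_b(w')]}\le2\phi(3v)\sqrt{4mJ/n}\le\La^{-4}v .
\end{equation}

\paragraph{Algorithm.} Start at $\bar w=0$, so that $\Delta(\bar w)\le U$. In epoch $j=0,\dots,J-1$, let $u=(3/4)^jU$ and
\[
f_b(w)=\big(L_b(w)-L_b(\bar w)+u/2\big)_+ .
\]
Say that group $b$ \emph{approves} $w$ if $f_b(w)\le u/8$, that is, if $L_b(w)-L_b(\bar w)\le-3u/8$. Run Algorithm~\ref{alg:main} on the functions $f_b$ of $m$ fresh groups, with range $n^2U$, threshold $u/8$, and privacy parameters $(\eps,\min\{\delta,1/n\})$. Its logarithmic parameter is $O(\La)$. Let $\hat w$ be the result. Count the approvals of $\hat w$ among $m$ further groups, and add Laplace noise of scale $1/\eps$. If the result is at least $m/2$, replace $\bar w$ by $\hat w$. After the last epoch, output $\bar w$.

Each sample affects one record of one private call, so the algorithm is $(\eps,\delta)$-DP. W.o.p., $\hat w$ is accepted if a fresh group approves it with probability at least $0.9$, and rejected if that probability is at most $0.1$.

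\paragraph{Bad points are rejected.} Let $v=\max\{u,\alpha\}$, and suppose $\Delta(\bar w)\le2v$. We claim that if
\begin{equation}\label{eq:bad}
\Delta(\hat w)>\Delta(\bar w)-3u/8+v/J,
\end{equation}
then a fresh group approves $\hat w$ with probability at most $0.1$. If $\Delta(\hat w)\le3v$, this follows from \eqref{eq:sd} and Chebyshev's inequality. Otherwise, take $w'$ on the segment from $\bar w$ to $\hat w$ with $\Delta(w')=3v$. By convexity, approval implies $L_b(w')-L_b(\bar w)\le0$. This difference has mean at least $v$, so Chebyshev's inequality applies again.

\paragraph{A good point is found.} Suppose $u\ge\alpha$ and $u/2\le\Delta(\bar w)\le u$. By \eqref{eq:sd}, $\E f_b(w^*)\le\La^{-4}u$. Also $\E\sup_{\|w\|\le R}f_b(w)\le2U$, so Assumption~\ref{ass:main} fails with probability $O(1/n)$. By Theorem~\ref{thm:main}, the expected fraction of the $m$ input groups that do not approve $\hat w$ is $O(\La^{-2})$.

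Exchange a random input group with a fresh one. Privacy shows that a fresh group also fails to approve $\hat w$ with probability $O(\La^{-2})$, on average over $\hat w$. By Markov's inequality, $\hat w$ is accepted with probability $1-O(\La^{-2})$.

\paragraph{Conclusion.} With probability at least $0.9$, both statements apply in all epochs. Consider an epoch with $u\ge\alpha$ that starts with $\Delta(\bar w)\le u$. An accepted point violates \eqref{eq:bad}, so its excess risk is at most $3u/4$. If no point is accepted, then $\Delta(\bar w)<u/2$ already. Hence $\Delta(\bar w)\le\alpha$ once $u$ falls below $\alpha$, which happens before the last epoch. Each later epoch adds at most $\alpha/J$. \qed

\subsection{Proof of Theorem~\ref{thm:lb}}\label{app:lb}

Draw $\vartheta$ uniformly from $\{\pm1\}^d$. For (a), take $\lfloor1/\eps\rfloor$ copies of $|w_j-\vartheta_j|$ for each $j$, and pad with zero losses.

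For (b), let $p=d/(10\eps n)$. Let $x=\vartheta_je_j$ with probability $p/d$ for each $j$, and let $x=0$ otherwise. With $\Pi$ denoting projection onto $[-1,1]^d$, set
\[
\ell(w,x)=p^{-1/2}\Big(\sum_j(|w_j|-1)_+-\ip x{\Pi w}\Big).
\]
This loss is convex, $w^*=\vartheta$, and $\phi\le2$. The excess risk of $w$ is at least $(\sqrt p/d)\cdot\#\{j:\vartheta_jw_j\le0\}$.

In both cases, the datasets for the two values of $\vartheta_j$ can be coupled to differ in at most $1/\eps$ records with probability at least $0.9$. By group privacy,
\[
\Pr[w^{priv}_j>0\mid\vartheta_j=1]\le e\Pr[w^{priv}_j>0\mid\vartheta_j=-1]+e\delta/\eps+0.1 .
\]
It follows that $\Pr[\vartheta_jw^{priv}_j\le0]\ge0.1$. Summing over $j$ proves both claims. \qed

\end{document}
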